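# The Number of Fixed Spectral Metrics Needed for Multiscale Learning by Diffusion

Claude

*Autonomous unpublished manuscript*

## Abstract

In the MELD data model of Murphy and Polk, each latent clustering is assigned its own interval of diffusion times, and the clusterings are learned by scanning time. We show that diffusion distances cannot avoid a long scan: some planar datasets of $n$ points need $(n-5)/4$ different times to separate their MELD clusterings. We then determine how many spectral metrics are needed when the function applied to the eigenvalues is arbitrary but fixed before the data are seen.

Consider reversible chains with stationary probabilities at least $1/N$, and clusterings whose internal spectral gap is at least $N^r$ times their leakage. For large $N$, no number of metrics suffices if $r<1/2$. Exactly three are needed if $1/2<r<2/3$, exactly two if $2/3<r<1/\sqrt2$, and one if $r>1/\sqrt2$. The last threshold is attained by the power $-1/\sqrt2$ of the Laplacian, whereas commute distance and the $\ell^2$ diffusion state distance fail for every $r<1$. Away from boundary exponents, we also find the exact number when clusters must have mass at least $N^{-b}$, $0<b\le1$. The lower bounds hold for Gaussian kernel graphs of datasets in $\mathbb R^3$.

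## 1 Introduction

A random walk on a dataset may be trapped by small groups of points for a short time and by larger groups for much longer. Diffusion distances [CL06] turn this behavior into a family of metrics indexed by time. Maggioni and Murphy [MM19] analyzed them for a single clustering using Meyer's theory of nearly reducible chains [Me89]. Murphy and Polk [MP22] extended the analysis to many clusterings in the *Multiscale Environment for Learning by Diffusion* (MELD). Their M-LUND algorithm clusters the data once at each time in a geometric sequence, and they ask whether the set of sampled times can be reduced.

The opposite approach is to combine all times in one metric. Examples include commute distance, biharmonic distance [LRF10], and the diffusion state distance (DSD), which Cowen et al. [CDH+21] study in essentially the same data model. All of these metrics weight the eigenfunctions of the walk by a function of their eigenvalues, which we call a *filter*. This article determines how many filters it takes to separate every stable clustering, whatever its time scale.

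### 1.1 Major Contributions

The first contribution is an exact count (Theorem 3.1). Let $N$ bound the reciprocal of the smallest stationary probability of a reversible chain; one may take $N=n$ for a regular graph. Let the MELD parameter be $\epsilon=N^{-r}$. The filters may depend on $N$ and $r$, but not otherwise on the data. For large $N$, with no restriction on cluster sizes, the count is as follows.

| Range of $r$ | $(0,\frac12)$ | $(\frac12,\frac23)$ | $(\frac23,\frac1{\sqrt2})$ | $(\frac1{\sqrt2},\infty)$ |
|---|---|---|---|---|
| Filters necessary and sufficient | none suffice | 3 | 2 | 1 |

If all clusters have mass at least $N^{-b}$, where $0<b\le1$, finitely many filters suffice for every $r>b/2$. For $b/2<r<1/2$ the exact number is $\lceil 3/(2r)\rceil$, provided $3/(2r)$ is not an integer. The lower bounds assume neither monotonicity nor continuity of the filters.

The second contribution places the standard metrics against this benchmark. Diffusion distances can require linearly many times, even when the times are chosen with full knowledge of the data (Theorem 4.1). Commute distance and the $\ell^2(1/\pi)$ DSD fail for every $r<1$. Among powers of the Laplacian, only the exponent $-1/\sqrt2$ attains the optimal threshold (Corollary 4.1).

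These are worst-case results about the number of metrics. We make no claim about the cost of computing eigenfunctions.

### 1.2 Notation and Outline

| Notation | Interpretation |
|---|---|
| $\mathbf P,\ \pi,\ \mathbf L=\mathbf I-\mathbf P$ | Transition matrix, stationary distribution, Laplacian |
| $(\mu_k,\psi_k)$ | Eigenpairs of $\mathbf L$ |
| $N$ | Upper bound on $1/\min_x\pi(x)$ |
| $d_g$ | Spectral metric with filter $g$ |
| $\delta,\ \gamma$ | Leakage and internal spectral gap of a clustering |
| $R$ | Lower bound on $\gamma/\delta$ |
| $\eta\in(0,1)$ | Required separation ratio, fixed throughout |

The inner product $\langle\cdot,\cdot\rangle$ and the norm $\|\cdot\|$ are those of $\ell^2(\pi)$. We write $\|\cdot\|_\infty$ for the supremum norm and its operator norm. Thus $\|f\|\le\|f\|_\infty\le\sqrt N\|f\|$.

Section 2 reviews spectral metrics and MELD. Section 3 states the main theorem and proves its upper bounds. Section 4 proves the lower bounds and treats the standard metrics. Section 5 concludes.

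## 2 Background

### 2.1 Background on Spectral Metrics

Let $\mathbf P$ be a reversible, irreducible, aperiodic transition matrix on a set $X$ of $n$ points. For $X\subset\mathbb R^D$, the *Gaussian chain* is $\mathbf P=\mathbf D^{-1}\mathbf W$, where $\mathbf W_{xy}=\exp(-|x-y|^2)$ for all $x,y\in X$ and $\mathbf D$ is the diagonal matrix of row sums. Let $0=\mu_1<\mu_2\le\dots\le\mu_n\le2$ be the eigenvalues of $\mathbf L$, with orthonormal eigenfunctions $\psi_k$.

**Definition 2.1.** A *filter* is any function $g:(0,2]\to[0,\infty)$. Its *spectral metric*, possibly degenerate, is
$$d_g(x,y)^2=\sum_{k=2}^n g(\mu_k)^2\big(\psi_k(x)-\psi_k(y)\big)^2 .$$
For a clustering of $X$, let $d_g^{\rm in}$ be the largest distance within a cluster and $d_g^{\rm btw}$ the smallest distance between points of different clusters. The filter *separates* the clustering if $d_g^{\rm btw}>0$ and $d_g^{\rm in}\le\eta\,d_g^{\rm btw}$.

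A separated clustering is a level of the single-linkage dendrogram of $d_g$. The choice $\eta=1/4$ gives the perfect clusterings discussed in [MP22].

The diffusion distance $D_t$ has filter $|1-\mu|^t$. The square root of commute time has filter $\mu^{-1/2}$, and the $\ell^2(1/\pi)$ DSD has filter $\mu^{-1}$. General filters were considered by Bavaud [Ba10]. Black et al. [BLWN24] study arbitrary powers of the unnormalized Laplacian, and describe the best choice of filter for a given application as open. Von Luxburg, Radl and Hein [LRH14] showed that commute distance degenerates on large random graphs.

### 2.2 Background on the MELD Data Model

Let $\{X_k\}_{k=1}^K$ be a clustering with $2\le K<n$. Its *stochastic complement* $\mathbf S$ is block diagonal. The $k$th block is the transition matrix of the chain observed only during its visits to $X_k$, and is assumed primitive. Each block of $\mathbf I-\mathbf S$ is a Schur complement of $\mathbf L$, so $\mathbf S$ is self-adjoint on $\ell^2(\pi)$.

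Let $\lambda$ be the largest modulus of an eigenvalue of $\mathbf S$ other than its $K$ unit eigenvalues. Set
$$\gamma=1-\lambda,\qquad \delta=\|\mathbf P-\mathbf S\|_\infty=2\max_k\max_{x\in X_k}\mathbf P(x,X\setminus X_k).$$
The last identity is from [Me89]. Let $\kappa=\|\mathbf Z\|_\infty\|\mathbf Z^{-1}\|_\infty$, where $\mathbf Z$ diagonalizes $\mathbf S$. We take the columns of $\mathbf Z$ orthonormal. Murphy and Polk attach to the clustering the interval
$$\mathcal I_\epsilon=\left[\frac{\log(2\kappa/\epsilon)}{\log(1/\lambda)},\ \frac{\epsilon}{2\delta}\right].$$
We call it a *$\mathrm{MELD}_\epsilon$ clustering* if $\mathcal I_\epsilon$ contains a positive integer. They work with $\epsilon<1/\sqrt n$, while we allow any $\epsilon\in(0,1)$.

The closest earlier guarantees are of two kinds. The first uses a metric chosen for the clustering. Corollary 3.1 of [MP22] states the separation ratio $\epsilon\sqrt n/(1-\epsilon\sqrt n)$ for $D_t$ with $t\in\mathcal I_\epsilon$, and Cole [Co21] recovers a single clustering of a nearly reducible chain by a projection. The second kind, in [CDH+21], bounds DSD from above and below by sums over time involving stochastic complements. Neither determines how many metrics are needed to separate all the clusterings.

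## 3 Separation at All Scales by Fixed Metrics

Up to a logarithmic factor, membership in MELD depends only on $\gamma/\delta$.

**Definition 3.1.** A clustering is *$R$-stable* if $\gamma\ge R\delta$.

**Lemma 3.1.** *Every $\mathrm{MELD}_\epsilon$ clustering is $(1/\epsilon)$-stable. Conversely, if $R\ge\frac2\epsilon\big(1+\log\frac{2N}\epsilon\big)$, every $R$-stable clustering is a $\mathrm{MELD}_\epsilon$ clustering.*

*Proof.* Let $t\in\mathcal I_\epsilon$ with $t\ge1$. Then $1-t\gamma\le\lambda^t\le\epsilon/(2\kappa)\le1/2$. Hence $\gamma\ge1/(2t)\ge\delta/\epsilon$.

For the converse, Cauchy–Schwarz gives $\|\mathbf Z\|_\infty\le\sqrt{nN}\le N$ and $\|\mathbf Z^{-1}\|_\infty\le1$. Since $\log(1/\lambda)\ge\gamma$, the interval $\mathcal I_\epsilon$ contains the interval of length $1/\gamma\ge1$ starting at $\log(2N/\epsilon)/\gamma$. ∎

**Definition 3.2.** Let $r>0$ and $0<b\le1$. A clustering of a chain is *$(N,r,b)$-admissible* if $\min_x\pi(x)\ge1/N$, the clustering is $N^r$-stable, and every cluster has $\pi$-mass at least $N^{-b}$.

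Let $q_N(r,b)$ be the least size of a set of filters such that every admissible clustering of every chain is separated by one of them. Put $q_N(r,b)=\infty$ if there is no such finite set.

The case $b=1$ places no restriction on cluster sizes.

**Theorem 3.1.** *Fix $\eta\in(0,1)$, $r>0$ and $0<b\le1$, and let $r_b=\min\{2/3,(1+b)/2\}$. For all sufficiently large $N$,*
$$q_N(r,b)=\begin{cases}\infty, & r<b/2,\\ \lceil 3/(2r)\rceil, & b/2<r<r_b\ \text{ and }\ 3/(2r)\notin\mathbb Z,\\ 2, & r_b<r<1/\sqrt2,\\ 1, & r>1/\sqrt2.\end{cases}$$
*The lower bounds hold already for Gaussian chains of datasets in $\mathbb R^3$ with $N/4\le n\le N/2$.*

Each case is an open condition on $r$, and the answer is locally constant. By Lemma 3.1, the theorem is therefore unchanged if "$N^r$-stable" is replaced by "$\mathrm{MELD}_\epsilon$ with $\epsilon=N^{-r}$". The rest of this section proves the upper bounds.

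### 3.1 Low-Frequency Eigenfunctions on a Stable Clustering

A filter that serves arbitrarily slow scales must give large weight to very slow eigenfunctions. We therefore need to know how quickly those eigenfunctions flatten on the clusters of a faster scale.

Let $V_\mu$ be the span of the eigenfunctions with eigenvalue at most $\mu$, and put
$$E_\mu(x,y)=\Big(\sum_{\mu_k\le\mu}(\psi_k(x)-\psi_k(y))^2\Big)^{1/2}=\max_{f\in V_\mu,\ \|f\|\le1}|f(x)-f(y)|.$$
By Parseval's identity, $E_\mu(x,y)^2\le1/\pi(x)+1/\pi(y)\le2N$.

**Lemma 3.2.** *Consider an $R$-stable clustering whose clusters have mass at least $\alpha$. Let $B=\min\{\sqrt N,(2+\log N)/\sqrt\alpha\}$, and assume $R\ge16B$.*

*(a) No eigenvalue of $\mathbf L$ lies in $(\delta,R\delta/2)$.*

*(b) If $x,y$ lie in the same cluster and $0<\mu\le\delta$, then*
$$E_\mu(x,y)\le\frac8R\min\Big\{B,\ \sqrt{N\mu/\delta},\ N\mu/\delta\Big\}.$$

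*(c) If $x,y$ lie in different clusters, then $E_\delta(x,y)\ge1$.*

*Proof.* Note that $B\ge1$, so $R\ge16$. Split $\mathbf Lf(x)=\sum_y\mathbf P(x,y)(f(x)-f(y))$ as $\mathbf L=\mathbf L_0+\mathbf L_1$, where $\mathbf L_0$ contains the terms with $y$ in the cluster of $x$. Both parts are self-adjoint and positive semidefinite, and $\|\mathbf L_1\|\le\|\mathbf L_1\|_\infty=\delta$.

Let $\mathbf Q$ be the orthogonal projection onto functions constant on clusters. Then $\mathbf L_0\mathbf Q=\mathbf Q\mathbf L_0=0$. The self-adjoint operator $(\mathbf I-\mathbf S)-\mathbf L_0=(\mathbf P-\mathbf S)+\mathbf L_1$ has norm at most $2\delta\le\gamma/2$. Therefore
$$\mathbf L\succeq\mathbf L_0\succeq\tfrac\gamma2(\mathbf I-\mathbf Q).\tag{1}$$

*Part (a).* On the range of $\mathbf Q$ we have $\mathbf L=\mathbf L_1$. The min-max principle and (1) give $\mu_K\le\delta$ and $\mu_{K+1}\ge\gamma/2\ge R\delta/2$.

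*Part (b), second bound.* Let $f\in V_\mu$ with $\|f\|\le1$. Then $\|\mathbf L_1f\|^2\le\delta\langle f,\mathbf L_1f\rangle\le\delta\mu$. By (1),
$$\|f-\mathbf Qf\|_\infty\le\frac{2\sqrt N}\gamma\|\mathbf L_0f\|\le\frac{2\sqrt N}\gamma\big(\mu+\sqrt{\delta\mu}\big)\le\frac4R\sqrt{N\mu/\delta}.\tag{2}$$
Now use $|f(x)-f(y)|\le2\|f-\mathbf Qf\|_\infty$.

*Part (b), first bound.* It suffices to show that
$$\|f-\mathbf Qf\|_\infty\le4B/R\qquad\text{for }f\in V_\delta,\ \|f\|\le1.\tag{3}$$
If $B=\sqrt N$, this follows from (2). Otherwise, let $M$ be the maximum of $\|f\|_\infty$ over such $f$. The function $\mathbf Lf$ lies in $V_\delta$ and has norm at most $\delta$. Hence $u=\mathbf L_0f$ satisfies
$$\|u\|_\infty\le\|\mathbf Lf\|_\infty+\|\mathbf L_1f\|_\infty\le2\delta M.$$
The semigroup $e^{-t\mathbf L_0}$ is Markov and $\mathbf Qu=0$, so
$$\|f-\mathbf Qf\|_\infty=\Big\|\int_0^\infty e^{-t\mathbf L_0}u\,dt\Big\|_\infty\le2\delta M\int_0^\infty\min\{1,\sqrt Ne^{-\gamma t/2}\}\,dt\le\frac{2(2+\log N)M}{R}.$$
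The right side is at most $M/8$, and $\|\mathbf Qf\|_\infty\le\alpha^{-1/2}$. Thus $M\le2\alpha^{-1/2}$, which gives (3).

*Part (b), third bound.* Let $v=\mathbf 1_x/\pi(x)-\mathbf 1_y/\pi(y)$, so that $\mathbf Qv=0$ and $\|v\|^2\le2N$. Solve $\mathbf Lu=v$ and put $\Delta=u(x)-u(y)$. Then
$$\tfrac\gamma2\|u-\mathbf Qu\|^2\le\langle u,\mathbf Lu\rangle=\Delta=\langle u-\mathbf Qu,v\rangle\le\sqrt{2N}\,\|u-\mathbf Qu\|.$$
It follows that $\Delta\le4N/\gamma$. By the maximum principle, all values of $u$ lie between $u(y)$ and $u(x)$. After adding a constant to $u$, we have $\|u\|_\infty\le2N/\gamma$. For $f\in V_\mu$ with $\|f\|\le1$,
$$|f(x)-f(y)|=|\langle\mathbf Lf,u\rangle|\le\frac{2N\mu}{\gamma}\le\frac2R\cdot\frac{N\mu}\delta.$$

*Part (c).* Let $x\in X_i$ and $y\in X_j$ with $i\neq j$. Put $v=\mathbf 1_{X_i}/\pi(X_i)-\mathbf 1_{X_j}/\pi(X_j)$, so that $\|v\|\ge2$. Let $f$ be the projection of $\varphi=v/\|v\|$ onto $V_\delta$. Since $\|\mathbf L\varphi\|\le\delta$, part (a) gives $\|\varphi-f\|\le2/R$. Hence
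$$\mathbf Qf(x)-\mathbf Qf(y)=\langle f,v\rangle=\|v\|\|f\|^2\ge2-8/R^2.$$
By (3), $f(x)-f(y)\ge2-8/R^2-8B/R\ge1$. ∎

The three estimates in (b) use standard tools: a mixing bound, a residual bound in the style of Davis and Kahan [DK70], and electrical potentials [DS84]. Section 4 shows that together they give the right exponents.

### 3.2 Performance Guarantees for Staircase Filters

We use step functions whose jumps are staggered, so that one of them jumps across the spectral gap of any given clustering. Dividing scales into residue classes is a familiar device, used for instance in Assouad's embedding theorem [As83].

Let $\rho=R/2$ and $j(\mu)=\lfloor\log_\rho(1/\mu)\rfloor$. Given an integer $q\ge1$ and a height $H>1$, define
$$g_i(\mu)=H^{\lfloor(j(\mu)-i)/q\rfloor},\qquad i=0,\dots,q-1.\tag{4}$$

**Proposition 3.1.** *Under the assumptions of Lemma 3.2, one of the filters (4) has $d_g^{\rm btw}>0$ and*
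$$\frac{d_g^{\rm in}}{d_g^{\rm btw}}\le\frac{\sqrt{2N}}H+\frac{8B}R+\frac8R\sum_{k\ge1}H^k\min\Big\{B,\ \sqrt{N\rho^{1-kq}},\ N\rho^{1-kq}\Big\}.\tag{5}$$

*Proof.* Choose $i\equiv j(\delta)\pmod q$ and rescale to $g=g_i/g_i(\delta)$. Then $g\ge1$ on $(0,\delta]$, so $d_g^{\rm btw}\ge1$ by Lemma 3.2(c).

For two points in one cluster, group the eigenvalues and apply the triangle inequality. Eigenvalues above $\delta$ are at least $\rho\delta$, so they have weight at most $1/H$. They contribute the first term of (5). Eigenvalues at most $\delta$ with weight $1$ contribute the second term.

An eigenvalue $\mu$ with weight $H^k$, $k\ge1$, satisfies $\mu\le\rho^{-j(\delta)-kq}<\delta\rho^{1-kq}$. Lemma 3.2(b) bounds the contribution of these eigenvalues by the $k$th term of the sum. ∎

Including the factor $8/R$, the $k$th term of the sum is at most
$$4N(H/\rho^q)^k.\tag{6}$$

**Corollary 3.1.** *Let $R\ge16\sqrt N$, $q=3$ and $H=R/2$. For every $R$-stable clustering, one of the three filters (4) satisfies $d_g^{\rm in}/d_g^{\rm btw}\le13\sqrt N/R$.*

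*Proof.* By (5) and (6), the ratio is at most $(2\sqrt2+8)\sqrt N/R+4N/(\rho^2-1)$. The last term is at most $20N/R^2\le\frac54\sqrt N/R$. ∎

Thus, for $\epsilon\le1/(16\sqrt N)$, three single-linkage dendrograms contain every $\mathrm{MELD}_\epsilon$ clustering, each with ratio at most $13\epsilon\sqrt N$. When $N=O(n)$, this is within a constant of the ratio stated in [MP22], which uses a separate time for each clustering.

**Corollary 3.2.** *For large $N$, we have $q_N(r,b)\le q$ if $r>b/2$ and $q$ is an integer with $qr>3/2$. We also have $q_N(r,b)\le2$ if $r>r_b$.*

*Proof.* Take $R=N^r$, $\alpha=N^{-b}$ and $H=N^{1/2+\xi}$ with $\xi>0$ small. In both cases $r>b/2$. Hence $B/R\to0$, and the first two terms of (5) tend to zero.

If $qr>3/2+\xi$, the sum of (6) over $k\ge1$ is $O(N^{3/2+\xi-qr})=o(1)$.

Now let $q=2$ and $r>r_b$, so that $r>1/2$. The sum of (6) over $k\ge2$ is $O(N^{2+2\xi-4r})=o(1)$. The term $k=1$ of (5) is at most a constant times
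$$\min\big\{N^{(1+b)/2+\xi-r}\log N,\ N^{1+\xi-3r/2}\big\}.$$
For small $\xi$, one of these two quantities tends to zero. ∎

### 3.3 Performance Guarantees for Power Filters

**Proposition 3.2.** *Let $1/2<s<1$, $g(\mu)=\mu^{-s}$ and $R\ge16\sqrt N$. Every $R$-stable clustering satisfies*
$$\frac{d_g^{\rm in}}{d_g^{\rm btw}}\le C_s\Big(\frac{\sqrt N}{R^s}+\frac{N^s}R\Big),$$
*where $C_s$ depends only on $s$.*

*Proof.* Rescale to $g(\mu)=(\delta/\mu)^s$, so that $d_g^{\rm btw}\ge1$. Eigenvalues above $\delta$ contribute at most $\sqrt{2N}(2/R)^s$ to $d_g^{\rm in}$. For $k\ge0$, those in $(2^{-k-1}\delta,2^{-k}\delta]$ contribute at most
$$\frac8R\,2^{(k+1)s}\min\big\{\sqrt{N2^{-k}},\ N2^{-k}\big\}.$$
These bounds grow geometrically while $2^k\le N$ and then decay geometrically. Their sum is $O_s(N^s/R)$. ∎

For $R=N^r$, the ratio tends to zero when $r>\max\{s,1/(2s)\}$. The choice $s=1/\sqrt2$ completes the upper bounds of Theorem 3.1.

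## 4 Lower Bounds on Gaussian Datasets

We construct datasets that force a filter to rise sharply at one prescribed scale and only slowly at the scales after it. Filters may be discontinuous, so the relevant eigenvalues must be placed exactly.

### 4.1 Gaussian Chains with a Prescribed Limit

Fix a graph with *strong* edges and *weak* edges, where each weak edge $e$ has a weight $w_e>0$. Call the connected components of the strong edges *blocks*. On functions constant on blocks, define the *contracted Laplacian*
$$\Lambda f(Y)=\frac1{|Y|}\sum_Z\ \sum_{e\text{ weak, joining }Y\text{ to }Z}w_e\big(f(Y)-f(Z)\big).$$

For small $\theta>0$, put $\ell=\sqrt{\log(1/\theta)}$. A *realization* places the vertices in Euclidean space so that:

- strong edges have length $\sqrt{2/3}\,\ell$;
- each weak edge has length $\sqrt{\ell^2-\log w_e}=(1+o(1))\ell$;
- all other distinct pairs are at distance at least $1.2\,\ell$.

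**Lemma 4.1.** *As $\theta\to0$, the stationary distribution of the Gaussian chain of a realization tends to the uniform distribution. The lowest eigenvalues of $\mathbf L/\theta$ tend to those of $\Lambda$, with multiplicity, and the others tend to infinity. For a simple eigenvalue of $\Lambda$, the normalized eigenfunctions converge up to sign. Eigenvalue convergence is uniform for weights in a compact subset of $(0,\infty)$. If the realizations share a reflection symmetry of the weighted graph, these statements hold separately on even and odd functions.*

*Proof.* The three kinds of pairs have Gaussian weights $\theta^{2/3}$, $\theta w_e$ and at most $\theta^{1.44}$. Hence $\mathbf D\to\mathbf I$. Let $\Lambda_s$ and $\Lambda_w$ be the combinatorial Laplacians of the strong edges, with unit weights, and of the weak edges. Then
$$(\mathbf I+\mathbf L/\theta)^{-1}=\big(\theta^{-1/3}\Lambda_s+\mathbf I+\Lambda_w+o(1)\big)^{-1}\mathbf D.$$
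The kernel of $\Lambda_s$ consists of the functions constant on blocks, and the compression of $\Lambda_w$ to this kernel is $\Lambda$. Block inversion shows that the right side tends to $(\mathbf I+\Lambda)^{-1}\oplus0$, uniformly in the weights. The claims follow from continuity of eigenvalues and of simple eigenprojections. ∎

### 4.2 A Hard Dataset at Every Small Scale

For $a\ge0$, define
$$h(a)=\min\{b/2,\ (1-a)/2,\ 1-a\}.$$
This is the exponent of the minimum in Lemma 3.2(b) at $\mu=N^{-a}\delta$.

**Proposition 4.1.** *Fix $r>0$, $0<b\le1$ and a nonempty finite set $\mathcal A\subset[0,\infty)$. There is a constant $C=C(\eta,|\mathcal A|)$ with the following property. For every sufficiently large $N$ and every $0<\theta<\theta_0(N)$, there is a dataset in $\mathbb R^3$ with $N/4\le n\le N/2$ and an $(N,r,b)$-admissible clustering $\mathcal C_\theta$ of its Gaussian chain, such that any filter separating $\mathcal C_\theta$ satisfies $g(\theta)>0$ and*
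$$N^{1/2}\,g(N^a\theta)\le C\,g(\theta)\qquad(a\in\mathcal A,\ a>r),\tag{7}$$
$$N^{h(a)-r}\,g(N^{-a}\theta)\le C\,g(\theta)\qquad(a\in\mathcal A).\tag{8}$$

*Proof.* Put $R=N^r$, $m_0=\lceil N^{1-b}\rceil$ and $m_1=\lfloor N/(50|\mathcal A|)\rfloor$. For large $N$ we have $m_0\le m_1$, and $N^a\ge25R$ for all $a\in\mathcal A$ with $a>r$. All limits below are taken as $\theta\to0$ with $N$ fixed.

*Step 1: the graph.* A *rail* is a path of strong edges. A *ladder* consists of two rails of equal size whose corresponding points are joined by weak edges of a common weight, called *rungs*. The graph is a disjoint union of three kinds of pieces. Each piece has a distinguished eigenvalue of $\Lambda$, called its *target*.

**Reference piece.** Take one ladder with rails of $\lceil N/8\rceil$ points and rung weight $1/2$. Each rail is a cluster. The eigenvalues are $0$ and the target $1$.

**Pendant pieces.** For each $a\in\mathcal A$ with $a>r$, take a rail $Y$ of $m_0$ points. Join an extra point $x$ to its end by a weak edge of weight $N^am_0/(m_0+1)$. The whole piece is one cluster. The eigenvalues are $0$ and the target $N^a$. The target eigenfunction is proportional to $(-1,m_0)$ on $(Y,x)$.

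**Bridge pieces.** For each $a\in\mathcal A$, let $\mu=N^{-a}$, and let $m$ be the integer in $[m_0,m_1]$ nearest to $\lceil N^a\rceil$. Set
$$J=\tfrac12\min\{m\mu,1\},\quad \xi=1-\frac J{10R},\quad \zeta=1+\frac\xi m,\quad u=\frac{\mu-J/m}{1+\zeta},\quad w=\frac{J+\mu\xi}{\xi+\zeta}.$$
Then $0<\xi<1<\zeta<2$, $0<u\le1/2$ and $0<w\le1$. Take a ladder with rails $Y,Z$ of $m$ points and rung weight $u$. Join an extra point $x$ by weak edges to the last point of $Y$, with weight $10R$, and to the last point of $Z$, with weight $w$. The clusters are $Y\cup\{x\}$ and $Z$.

The function $f=(1,\xi,-\zeta)$ on $(Y,x,Z)$ satisfies
$$\Lambda f(Y)=\frac Jm+u(1+\zeta)=\mu,\qquad \Lambda f(x)=-J+w(\xi+\zeta)=\mu\xi,$$
$$\Lambda f(Z)=-\frac{w(\xi+\zeta)}m-u(1+\zeta)=-\mu\zeta.$$
So $\mu$ is an eigenvalue, and it is the target. The trace on this piece is $(10R+w)(1+1/m)+2u$. Hence the remaining nonzero eigenvalue lies in $[10R-1,23R]$.

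The total number of points satisfies $N/4\le n\le N/4+2+5|\mathcal A|m_1\le N/2$.

*Step 2: the dataset.* Draw rails straight and ladders rectangular. Put each pendant point on the continuation of its rail. Put each bridge point beyond the last rung, with which it forms a nearly equilateral triangle. Nonadjacent points of a piece then have squared distance at least $(5/3-o(1))\ell^2$.

Place all pendant and bridge pieces in one plane. Place the reference ladder perpendicular to that plane, with its two rails mirror images of each other. Keep distinct pieces at distance at least $2\ell$. This is a realization, symmetric under reflection in the plane.

Odd functions are supported on the reference piece, and $1$ is the only odd eigenvalue of $\Lambda$. By Step 1, every other target is a simple eigenvalue on the even functions.

*Step 3: exact eigenvalues.* Multiply the weak weights of the $i$th piece by $z_i$, moving the points continuously. Let $z$ range over a closed cube centered at $\mathbf 1$, small enough that each target keeps its rank within its parity. Let $F_\theta(z)_i$ be the eigenvalue of $\mathbf L/\theta$ of that rank and parity, divided by the original target.

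The map $F_\theta$ is continuous, and $F_\theta(z)\to z$ uniformly by Lemma 4.1. For small $\theta$, the map $z\mapsto\mathbf 1+z-F_\theta(z)$ therefore sends the cube into itself. Brouwer's theorem gives $z_\theta$ with $F_\theta(z_\theta)=\mathbf 1$, and $z_\theta\to\mathbf 1$.

We use this dataset. Each target multiplied by $\theta$ is now exactly an eigenvalue of $\mathbf L$. The resolvent limit in the proof of Lemma 4.1 is unchanged, so the conclusions of that lemma still hold.

*Step 4: admissibility.* Since $\pi(x)\to1/n\ge2/N$, every point has mass at least $1/N$ for small $\theta$. Every cluster has at least $m_0$ points, and so has mass at least $N^{-b}$.

Before tuning, the weak edges leaving a cluster have total weight at most $3/2$ at any one point. Hence $\delta\le4\theta$ for small $\theta$.

In each piece, the number of eigenvalues of $\Lambda$ in $[0,1]$ equals the number of clusters. All other eigenvalues are at least $10R-1$. Thus $\mu_{K+1}\ge(10R-2)\theta$ for small $\theta$. The blocks of $\mathbf S$ have positive entries, and the eigenvalues of $\mathbf S$ are positive because $\mathbf S\to\mathbf I$. Weyl's inequality gives
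$$\gamma\ge\mu_{K+1}-\delta\ge(10R-6)\theta\ge R\delta.$$

*Step 5: distances between clusters.* Choose an eigenbasis of even and odd functions; this does not affect $d_g$. Let $U$ be one reference rail, and let $\bar y$ denote the mirror image of $y$. For $x,y\in U$,
$$d_g(x,\bar y)^2=d_g(x,y)^2+4\sum_{\psi_k\text{ odd}}g(\mu_k)^2\psi_k(x)\psi_k(y).\tag{9}$$
Let $\psi_*$ be the odd eigenfunction with eigenvalue $\theta$. On $U$ it tends to the constant $\sqrt{n/(2|U|)}\le\sqrt2$, so we may assume $0<\psi_*\le\sqrt3$ there.

Draw $x$ and $y$ independently from $U$ with probabilities proportional to $\pi\psi_*$. By orthogonality, every other odd eigenfunction has mean zero under this law. Averaging (9) gives
$$(d_g^{\rm btw})^2\le(d_g^{\rm in})^2+12\,g(\theta)^2.$$
If $g$ separates $\mathcal C_\theta$, it follows that $g(\theta)>0$ and
$$d_g^{\rm in}\le\sqrt{12/(1-\eta^2)}\;g(\theta).\tag{10}$$

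*Step 6: distances within clusters.* In a pendant piece, the normalized target eigenfunction differs between $x$ and $Y$ by $\sqrt{n(1+1/m_0)}$ in the limit. For small $\theta$ we get $d_g^{\rm in}\ge\frac12\sqrt N\,g(N^a\theta)$. With (10), this proves (7).

In a bridge piece, $f$ has squared norm at most $6m/n$ under the uniform distribution. The normalized target eigenfunction therefore differs between $x$ and $Y$ by at least $\frac J{10R}\sqrt{n/(6m)}$ in the limit. For small $\theta$,
$$d_g^{\rm in}\ge\frac{\min\{m\mu,1\}\sqrt{N/m}}{100R}\;g(N^{-a}\theta).$$
We bound the numerator in three cases.

- If $\lceil N^a\rceil\le m_0$, it equals $\sqrt{N/m_0}\ge N^{b/2}/\sqrt2$.
- If $m=\lceil N^a\rceil$, it is at least $N^{(1-a)/2}/\sqrt2$.
- If $\lceil N^a\rceil>m_1$, it equals $N^{-a}\sqrt{Nm_1}\ge N^{1-a}/\sqrt{100|\mathcal A|}$.

In each case it is at least a constant times $N^{h(a)}$. With (10), this proves (8). ∎

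### 4.3 Counting Filters

The next lemma is a standard fact about distance graphs; see Eggleton, Erdős and Skilton [EES85]. We include the proof.

**Lemma 4.2.** *Let $1\le k\le k'$ be integers. Color the nonnegative integers with $q$ colors so that no two integers of the same color differ by an element of $[k,k']$. Then $q\ge1+k'/k$.*

*Proof.* Consider $k+k'$ consecutive integers starting at a member of a given color class, and label them $0,\dots,k+k'-1$. The other members of the class in this window lie in the pairs $\{j,j+k'\}$ with $1\le j\le k-1$. Each pair contains at most one member, so the window contains at most $k$. Covering the class greedily by such windows shows that its upper density is at most $k/(k+k')$. ∎

*Proof of the lower bounds in Theorem 3.1.*

**The case $r<b/2$.** Take $\mathcal A=\{0\}$. Inequality (8) gives $N^{b/2-r}\le C$, which is false for large $N$. Hence no filter at all separates $\mathcal C_\theta$.

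**The case $b/2<r<r_b$.** Suppose one filter separates both $\mathcal C_\theta$ and $\mathcal C_{\theta'}$, where $\theta'=N^{-a}\theta$, $a\in\mathcal A$ and $a>r$. Apply (7) at $\theta'$ and (8) at $\theta$:
$$N^{1/2}g(\theta)\le C\,g(\theta')\le C^2N^{r-h(a)}g(\theta).$$
For large $N$, this is impossible when
$$h(a)>r-1/2.\tag{11}$$
Since $r<r_b$, inequality (11) holds at $a=r$, and hence on some interval $(r,a_*)$. If $r\le1/2$, we may take $a_*=3/2-r$.

Choose $\tau>0$ and integers $k<k'$ with $r<k\tau<k'\tau<a_*$. The ratio $k'/k$ can be made arbitrarily close to $a_*/r$. Let $\mathcal A=\{k\tau,(k+1)\tau,\dots,k'\tau\}$. Fix a large $N$ and a small $\theta$, and put $\theta_j=N^{-j\tau}\theta$.

Given a successful set of $q$ filters, color $j\ge0$ by a filter that separates $\mathcal C_{\theta_j}$. Lemma 4.2 gives $q\ge1+k'/k$. If $r>1/2$, this implies $q\ge3=\lceil3/(2r)\rceil$. If $r\le1/2$, then $1+a_*/r=3/(2r)$. Taking $k'/k$ close enough to $a_*/r$ gives $q\ge\lceil3/(2r)\rceil$.

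**The case $r<1/\sqrt2$.** Choose a rational $a=k/k'$ with $r<a<1/\sqrt2$, and let $\mathcal A=\{a,1\}$. Suppose one filter separates every $\mathcal C_\theta$. Since $h(1)=0$, for all small $\theta$ we have
$$g(N^{-a}\theta)\ge C^{-1}N^{1/2}g(\theta),\qquad g(N^{-1}\theta)\le CN^rg(\theta).$$
We can pass from $\theta$ to $N^{-k}\theta$ by $k'$ steps of the first kind or by $k$ steps of the second. Comparing the two routes gives $N^{k'(1/2-ra)}\le C^{k+k'}$. This is false for large $N$, because $ra<1/2$. Hence $q_N(r,b)\ge2$. ∎

The last case explains the irrational threshold. On logarithmic axes, a single filter must rise with average slope at least $1/(2r)$ to suppress fast modes. Its average slope must also be at most $r$, or slow modes will split the clusters. The two requirements are compatible only when $r^2\ge1/2$.

### 4.4 Comparison with Commute Distance and DSD

**Corollary 4.1.** *Fix $s>0$, $r>0$ and $0<b\le1$, and let $N$ be sufficiently large. If $1/2<s<1$ and $r>\max\{s,1/(2s)\}$, the filter $\mu^{-s}$ separates every admissible clustering. If $r<\max\{s,1/(2s)\}$, or if $s>1$, it fails to separate some admissible clustering of a Gaussian chain in $\mathbb R^3$.*

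*Proof.* The first claim follows from Proposition 3.2. For $g=\mu^{-s}$, inequalities (7) and (8) read
$$N^{1/2-sa}\le C,\qquad N^{h(a)-r+sa}\le C.$$
If $r<1/(2s)$, the first fails for $a\in(r,1/(2s))$. If $r<s$, the second fails for $a=1$. If $s>1$, the second fails for large $a$. ∎

In particular, commute distance ($s=1/2$) and the $\ell^2(1/\pi)$ DSD ($s=1$) both fail for every $r<1$. By Lemma 3.1, they can miss MELD clusterings well inside the range $\epsilon<1/\sqrt n$. The optimal power lies strictly between these two.

### 4.5 Comparison with Sampling Diffusion Times

**Theorem 4.1.** *For every $\epsilon,\eta\in(0,1)$ and every integer $M\ge2$, there is a dataset of $n=2M+3$ points in $\mathbb R^2$ whose Gaussian chain has $M-1$ distinct $\mathrm{MELD}_\epsilon$ clusterings, no three of which are separated by the same $D_t$. Separating all of them requires at least $(n-5)/4$ times.*

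*Proof.* Let $\Omega$ be large and put $w=\Omega^{-M-1}$. We use a graph with weak edges only. It has $M$ disjoint edges $\{x_j,\bar x_j\}$ of weights $\Omega^{-j}/2$, and a separate path $y_1y_2y_3$ with weights $1$ and $w$. Realize the path on a line and each pair symmetrically about that line. We fix $\Omega$ first and then let $\theta\to0$.

The odd eigenvalues of $\Lambda$ are $\Omega^{-1},\dots,\Omega^{-M}$. The two nonzero eigenvalues of the path have sum $2+2w$ and product $3w$. One is at least $2$, and the other, $\nu$, lies in $[w,3w/2]$.

The normalized eigenfunction $\varphi$ for $\nu$ satisfies $\varphi(y_1)-\varphi(y_2)=\nu\varphi(y_1)$. As $\Omega\to\infty$, it tends to $\sqrt{n/6}\,(1,1,-2)$ on the path. Since $n\ge7$, this difference exceeds $w$ for large $\Omega$.

Let $\lambda_j=1-(1+o(1))\theta\Omega^{-j}$ and $\lambda_*=1-(1+o(1))\theta\nu$ be the corresponding eigenvalues of $\mathbf P$. Then $0<\lambda_j<\lambda_*$. Only odd eigenfunctions distinguish $x_j$ from $\bar x_j$. By Lemma 4.1, uniformly in $t\ge0$,
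$$D_t(x_j,\bar x_j)^2=(2n+o(1))\lambda_j^{2t}+o(1)\lambda_*^{2t},\qquad D_t(y_1,y_2)\ge w\lambda_*^t.\tag{12}$$

For $1\le j\le M-1$, let $\mathcal C_j$ have as clusters $\{y_1,y_2\}$, the first $j$ pairs, and all remaining points as singletons. It has
$$\delta=(1+o(1))\theta\Omega^{-j-1},\qquad \mu_{K+1}=(1+o(1))\theta\Omega^{-j}.$$
As in Step 4 above, $\gamma/\delta\ge\Omega-2$ for small $\theta$. For large $\Omega$, Lemma 3.1 with $N=2n$ shows that $\mathcal C_j$ is a $\mathrm{MELD}_\epsilon$ clustering.

Suppose $D_t$ separates $\mathcal C_j$. Then $D_t(x_{j+1},\bar x_{j+1})\ge w\lambda_*^t$. The second error term in (12) is therefore negligible for this pair, and
$$D_t(x_{j+1},\bar x_{j+1})^2=(2n+o(1))\lambda_{j+1}^{2t}.$$
Compare this distance with $D_t(x_j,\bar x_j)$ and with $D_t(y_1,y_2)$. For small $\theta$,
$$(\lambda_{j+1}/\lambda_j)^t\ge\eta^{-1/2},\qquad(\lambda_*/\lambda_{j+1})^t\le2\sqrt n/w.$$
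We also have $\log(\lambda_{j+1}/\lambda_j)\le\theta\Omega^{-j}$ and $\log(\lambda_*/\lambda_{j+1})\ge\theta\Omega^{-j-1}/2$. Hence
$$\tfrac12\Omega^j\log(1/\eta)\le t\theta\le2\Omega^{j+1}\log\big(2\sqrt n\,\Omega^{M+1}\big).$$
For large $\Omega$, these windows are disjoint whenever their indices differ by at least two. ∎

So no rule for choosing times can reduce M-LUND to a sublinear number of samples on all datasets while separating every MELD clustering. For small $\epsilon$, the three filters of Corollary 3.1 separate all the clusterings of this example.

## 5 Conclusions and Future Work

The need for many time samples in the MELD framework comes from the shape of the diffusion filter. For $r>b/2$ and large $N$, a bounded number of other fixed filters separates every admissible clustering of every reversible chain. Theorem 3.1 gives the exact number away from boundary exponents. Just inside the range $\epsilon<1/\sqrt n$ considered by Murphy and Polk, on graphs with comparable degrees and unrestricted cluster sizes, that number is three.

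Several questions remain. We have not determined the count at the boundary exponents, where constants and logarithms may matter. The finite lower bounds of Theorem 3.1 concern filters fixed in advance, and inspecting the spectrum first may reduce the count. The case $r<b/2$ and Theorem 4.1 already allow such adaptation. Finally, the hard datasets are precisely arranged and have a small bandwidth relative to their spacing. It would be useful to know the corresponding thresholds for random samples from a fixed distribution.
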